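\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,latexsym}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}
\newcommand{\algoname}[1]{\textnormal{\textsc{#1}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\parskip 1ex

\title{A Short Proof of Maximum Throughput\\ for Routing in Shared Channels with Energy Cap Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic routing on a synchronous multiple access channel with a known number $n\ge 3$ of stations and $\cO(\log n)$ control bits per message.
An energy cap limits how many stations may be switched on in a round.
Packets are injected by a leaky-bucket adversary of rate~$1$ and unknown burstiness coefficient~$\beta$.
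Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski showed that their direct-routing algorithm \algoname{Orchestra}, which has energy cap~$3$, keeps at most $2n^3+\beta$ packets queued.
We give a short self-contained proof of this theorem, for the same algorithm and with the same bound.
It consists of one observation about a move-to-front list and one count of wasted rounds.
We also reprove their result that stability at rate~$1$ is impossible with energy cap~$2$.
Finally, we apply the same observation to another direct-routing algorithm with energy cap~$3$, which keeps at most $7n^2+\beta$ packets queued.
\end{abstract}

\section{Introduction}

Stations that share a channel save energy by switching off, but a packet can reach its destination only while that station is on.
Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski~\cite{CHJKK} studied how much adversarial traffic can be routed when the number of stations that are on in a round is capped.
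Their main theorem says that a cap of~$3$ costs no throughput: algorithm \algoname{Orchestra} keeps at most $2n^3+\beta$ packets queued at $n$ stations against a leaky-bucket adversary of injection rate~$1$ and burstiness coefficient~$\beta$.
The purpose of this paper is to give a simpler proof of that theorem.

\paragraph{A summary of the results.}

We work in the model of~\cite{CHJKK}, with $n\ge 3$ stations, deterministic algorithms that know~$n$ but not~$\beta$, and $\cO(\log n)$ control bits per message.
Theorem~\ref{thm:orchestra} below is Theorem~1 of~\cite{CHJKK}.
In \algoname{Orchestra}, stations take turns in tours along a list, and a station with many packets, called big, ends the tour and moves to the front.
Our proof goes back to the last tour in which no station was big.
All the queues were short when that tour began.
Since then, every station has been big at least once in any $n$ consecutive turns of its own, or else it would have been pushed off the end of the list.
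A big station has enough packets for its next $n$ turns.
So only the first $n+1$ turns of each station can waste rounds, and the bound follows.

Two further results are independent of the proof of Theorem~\ref{thm:orchestra}, except for a shared lemma.
Theorem~\ref{thm:impossibility} is the impossibility of stability at rate~$1$ with energy cap~$2$, also from~\cite{CHJKK}, which we prove by comparing just two executions.
Theorem~\ref{thm:concerto} gives an algorithm, called \algoname{Concerto}, that lowers the bound on queues to $7n^2+\beta$ and still routes directly with energy cap~$3$.
Table~\ref{tbl:results} lists the three results.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll|ccc|c}
\hline
Result & Sec. & Queues & Cap & Routing & Statement from\\
\hline\hline
\algoname{Orchestra} & \ref{sec:orchestra} & $2n^3+\beta$ & $3$ & direct & \cite{CHJKK}\\
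Impossibility & \ref{sec:impossibility} & unbounded & $2$ & relays allowed & \cite{CHJKK}\\
\algoname{Concerto} & \ref{sec:concerto} & $7n^2+\beta$ & $3$ & direct & this paper\\
\hline
\end{tabular}
\caption{\label{tbl:results}Deterministic routing for $n\ge 3$ stations against an adversary of type $(1,\beta)$.}
\end{center}
\end{table}

\paragraph{Previous and related work.}

Adversarial queuing originates with Borodin et al.~\cite{BKRSW} and Andrews et al.~\cite{AAFLLK}.
Chlebus, Kowalski and Rokicki~\cite{CKR} introduced the list discipline used here in their algorithm \algoname{Move-Big-To-Front}, which broadcasts at rate~$1$ with $\cO(n^2+\beta)$ queued packets when there is no energy cap.
They also proved that a leaky-bucket adversary of rate~$1$ and burstiness~$2$ can force any deterministic broadcast algorithm to queue $\Omega(n^2)$ packets.
The bound for \algoname{Concerto} has the same order in~$n$ as this lower bound.

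The closest earlier proofs are the analysis of \algoname{Orchestra} in~\cite{CHJKK} and that of an energy-capped broadcast algorithm by Hradovich, Klonowski and Kowalski~\cite{HKK}.
Both cut an execution into sparse and dense intervals according to the total load, find big stations in dense intervals by the pigeonhole principle, and treat pre-big, big and post-big stations separately.
The underlying mechanism, that a station can be pushed back only $n-1$ times in a row and that a big station has the packets to pay for this, belongs to~\cite{CKR,CHJKK,HKK}.
Our contribution is to apply it once, to the last $n$ turns of a station.
This makes the load threshold, the two kinds of intervals and the three kinds of stations unnecessary.
The adversary enters through a single inequality, so we need not assume that it injects at full power or set its bursts aside.

One more step of~\cite{CHJKK} disappears.
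It bounds the injections between two turns of a station by allowing $n$ seasons between them, and infers that a big station wastes no round of its current turn.
The wait can in fact be longer, since another station may stay big for many seasons, and a station can be big with nothing scheduled for its current turn.
Our proof uses bigness only to fill \emph{later} turns.
These comparisons refer to the arXiv text of~\cite{CHJKK}.
We have not seen the full text of what appears to be its journal version (\emph{ACM Transactions on Parallel Computing}, 2025, doi:10.1145/3730986).

Bie\'nkowski et al.~\cite{BJKK} gave a broadcast algorithm, for channels without an energy cap, whose total load is within an additive $\cO(n^2)$ of the optimum for arbitrary injections.
Two ideas used below have counterparts in their work: an unsuccessful scan of all the stations certifies that the load is small, and a scan may stop once the surplus it has found pays for its length.

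\section{Technical Preliminaries}

There are $n\ge 3$ stations, named $0,\ldots,n-1$, which operate in synchronous rounds $1,2,\ldots$ and start without packets.

\paragraph{Messages.}

In every round, a station is either \emph{on} or \emph{off}.
A station that is on may transmit a message, made of at most one packet and $\cO(\log n)$ control bits.
A message is \emph{heard}, by all the stations that are on, precisely when it is the only one transmitted in its round.
A station that is off neither transmits nor hears, and it fixes its wake-up time when it switches off.
An algorithm has \emph{energy cap}~$k$ if at most $k$ stations are on in each round.

\paragraph{Dynamic packet generation.}

A leaky-bucket adversary of \emph{type} $(1,\beta)$, where $\beta\ge 1$, injects at most $\ell+\beta$ packets during any $\ell$ consecutive rounds.
For each packet it chooses a destination and a station of injection, which may be off.

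\paragraph{Routing algorithms.}

A packet is \emph{delivered}, and leaves the system, when its destination hears it.
A packet that is heard but not delivered may be adopted by a listener, which becomes its \emph{relay}.
An algorithm without relays \emph{routes directly}.
Algorithms are deterministic and distributed, and may depend on~$n$ but not on~$\beta$.

\paragraph{Queues.}

A packet is \emph{queued} in every round from its injection through its delivery, both included.
An algorithm is \emph{stable} against an adversary if the number of queued packets stays bounded.
As in the rate-$1$ results of~\cite{CHJKK}, there is no guarantee on how long an individual packet waits.

A round is \emph{wasted} if no packet is delivered in it.
Let $s\le t$, let the stations hold $P$ packets just before round~$s$, and let $W$ of the rounds $s,\ldots,t-1$ be wasted.
Adding injections and subtracting deliveries shows that the number of packets queued in round~$t$ is at most
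\begin{equation}
\label{eqn:balance}
P+(t-s+1+\beta)-(t-s-W)=P+W+\beta+1\ .
\end{equation}

\section{Maximizing Throughput}

We first analyze \algoname{Orchestra}, and then show that its energy cap cannot be lowered.

\subsection{An algorithm with energy cap three}
\label{sec:orchestra}

We recall the algorithm from~\cite{CHJKK}, describing the order of turns separately from what happens in a turn.

\paragraph{Tours.}

The stations are arranged in a list, initially by their names.
Time is divided into \emph{seasons}.
Each season is the \emph{turn} of one station, which is either \emph{big} in that turn or not.
A \emph{tour} gives turns to the stations in list order, starting at the front.
It ends after the first turn in which a station is big, and that station moves to the front of the list.
If no station is big, the tour ends after $n$ turns with the list unchanged, and we call it \emph{quiet}.
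The next tour then begins.
This is the movement of the baton in~\cite{CHJKK}: a big station keeps the baton because it opens the next tour.

\paragraph{Seasons.}

A season of \algoname{Orchestra} has $n-1$ rounds, and the station whose turn it is acts as the \emph{conductor}.
Every station keeps a \emph{batch}, initially empty, of at most $n-1$ packets reserved for its coming turn.
Its other packets are \emph{loose}.
The conductor is big if it holds at least $n^2-1$ packets when the season begins.
At that moment it also selects the batch for its next turn, by taking its $n-1$ oldest loose packets, or all of them if there are fewer.

The conductor is the only transmitter.
It sends a message in every round of the season, and includes a packet of the current batch as long as one is left.
The $i$th of the other stations, in the order of names, listens in the $i$th round.
It is told whether the conductor is big, and in which rounds of the conductor's next turn it must be on to receive packets.

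Thus all the stations maintain the same list, and each knows in advance when to be on.
Every transmitted packet is delivered directly.
Only the conductor, one listener and one receiver are on in a round.
Sending each batch in the order of destinations makes the receiving rounds of a station an interval, which takes $\cO(\log n)$ bits to describe.
The analysis holds for any order within a batch, including the order of injection used in~\cite{CHJKK}.

\paragraph{The analysis.}

The \emph{anchor} of a round~$t$ is the first round of the last quiet tour that ends before round~$t$, or round~$1$ if there is no such tour.
A turn of a station is \emph{covered} if the station was big in at least one of its own $n$ preceding turns.
The next lemma depends only on the rule for tours, and not on what makes a station big.

\begin{lemma}
\label{lem:covered}
If $s$ is the anchor of~$t$, then each station has at most $n+1$ uncovered turns that begin in rounds $s,\ldots,t$.
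\end{lemma}

\begin{proof}
Number the turns of a station~$v$ that begin in these rounds by $1,2,\ldots$, and consider a turn $k\ge n+2$.
Turns $k-n,\ldots,k-1$ lie in tours that begin after round~$s$ and end before round~$t$, so none of these tours is quiet.
Suppose $v$ is big in none of these $n$ turns.
Then each of their tours ends with a station behind~$v$ moving to the front, which pushes $v$ one place back.
Meanwhile $v$ never moves forward, since that requires being big.
A list of $n$ stations has no room for $n$ such steps, so turn~$k$ is covered.
\end{proof}

\begin{theorem}[\cite{CHJKK}]
\label{thm:orchestra}
Algorithm \algoname{Orchestra}, which routes directly with energy cap~$3$, has at most $2n^3+\beta$ packets queued in every round against an adversary of type $(1,\beta)$.
\end{theorem}

\begin{proof}
We apply~\eqref{eqn:balance} to a round~$t$ and its anchor~$s$.

If $s=1$ then $P=0$.
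Otherwise a quiet tour begins in round~$s$.
Each station sends nothing until its turn in this tour, and it is not big in that turn.
Hence $P\le n(n^2-2)$.

A big conductor holds at least $(n+1)(n-1)$ packets, of which at most $n-1$ are in its current batch.
The remaining ones suffice to fill the batches for its next $n$ turns.
So a covered turn wastes no round, and Lemma~\ref{lem:covered} gives $W\le n(n+1)(n-1)$.

The number of packets queued in round~$t$ is therefore at most
\[
n(n^2-2)+n(n^2-1)+\beta+1=2n^3-3n+1+\beta\le 2n^3+\beta\ ,
\]
as claimed.
\end{proof}

\subsection{An impossibility for energy cap two}
\label{sec:impossibility}

As in~\cite{CHJKK}, the obstacle is that a station outside the current traffic cannot afford to listen.

\begin{theorem}[\cite{CHJKK}]
\label{thm:impossibility}
For $n\ge 3$ and $\beta\ge 1$, no deterministic algorithm with energy cap~$2$ is stable against the adversary of type $(1,\beta)$, even if it uses relays.
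\end{theorem}

\begin{proof}
Suppose such an algorithm is stable, and take distinct stations $a$, $b$ and~$c$.
In every round, inject into~$a$ one packet addressed to~$b$.
The number of packets left after a round equals the number of rounds wasted so far, so from some round on every round delivers a packet to~$b$.
Station~$b$ never holds a packet, so the two stations that are on in such a round are $b$ and the sender.
From then on, $c$ adopts nothing, and whenever it is on it delivers one of the finitely many packets it holds.
Hence $c$ is off in all the rounds after some round~$T$.

Now repeat the execution, but address the packets injected after round~$T$ to~$c$.
Station~$c$ cannot tell the two executions apart, so it stays off.
None of these packets is delivered, which contradicts stability.
\end{proof}

\section{Routing with Quadratic Queues}
\label{sec:concerto}

The bound for \algoname{Orchestra} is cubic because each of $n$ stations saves for $n$ turns, and a turn costs $n-1$ packets.
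In algorithm \algoname{Concerto}, a turn costs one packet.
The rest of the season, which is needed to inform all the stations, is filled by any station that has a batch to spare.

The algorithm follows the rule for tours from Section~\ref{sec:orchestra}, with a different meaning of big.
A station keeps at most one \emph{solo packet} and a sequence of \emph{batches}, and its other packets are \emph{loose}.
A batch is either \emph{empty} or \emph{full}; a full batch has exactly $n$ packets, sorted by destination.
New batches join the end of the sequence.
Initially, every station has two empty batches.

\paragraph{Seasons.}

A season has $n+1$ rounds, called steps $0,1,\ldots,n$.
The station whose turn it is acts as the \emph{soloist}.
The \emph{conductor} is the station with the smallest name among those that have at least two batches when the season begins.
One station may play both roles.
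The $j$th season of a tour proceeds as follows.

\begin{description}
\item[\rm Preparation:]
While the soloist has at least $2n$ loose packets and fewer than $j$ batches have been formed in this tour, by all the stations together, the soloist forms a full batch from loose packets.
It is \emph{big} if the number of batches formed in this tour reaches~$j$.
Then it picks a loose packet, if it has one, as the solo packet for its next turn.

\item[\rm Step $0$:]
The soloist transmits the solo packet picked in its previous turn, if any, and a \emph{report}.
The report states whether it is big, how many batches it has just formed, and the destination of its new solo packet, if any.
The conductor and the destination of the transmitted packet listen.

\item[\rm Step $i$, for $1\le i\le n$:]
The conductor transmits the $i$th packet of its first batch, if that batch is full.
In any case it transmits the report and the interval of places in its second batch that hold packets for station~$i-1$.
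Station~$i-1$ and the destination of the transmitted packet listen.

\item[\rm Closing:]
The conductor removes its first batch.
If this season ends a quiet tour, then station~$0$ adds empty batches until $n$ batches have been formed in the tour.
\end{description}
Stations that neither transmit nor listen are off, so the energy cap is~$3$.

Every tour forms as many batches as it removes, so every tour begins with $2n$ batches.
Every season therefore begins with at least $n+1$ batches, and a conductor exists.
No station is ever left without a batch.
A soloist forms at most $n$ batches, so a message has $\cO(\log n)$ control bits.

Every station hears every report.
From the reports it can compute the list, the number of batches at each station, the next soloist and conductor, and the destinations of all the solo packets.
It also knows its places in the first batch of every station, since that batch is either initial and empty or was announced while it was second.
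So each station knows in advance when to be on, and every transmitted packet is delivered directly.

\begin{theorem}
\label{thm:concerto}
Algorithm \algoname{Concerto}, which routes directly with energy cap~$3$, has at most $7n^2+\beta$ packets queued in every round against an adversary of type $(1,\beta)$.
\end{theorem}

\begin{proof}
We apply~\eqref{eqn:balance} to a round~$t$ and its anchor~$s$.
Call a batch \emph{early} if it exists when the tour starting in round~$s$ begins, or is formed in that tour.
Let $f$ of the early batches be full and $e$ be empty, so that $f+e\le 3n$.

If $s=1$ then $P=0$.
Otherwise the tour starting in round~$s$ is quiet, so each station stops forming batches in it with at most $2n-1$ loose packets.
A packet that the station held just before round~$s$ is one of these, or was then its solo packet, or belongs to an early batch.
Hence $P\le 2n^2+fn$.

Fewer than $j$ batches are formed in a tour before its $j$th season, so a big soloist forms at least one batch.
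Forming a batch always leaves at least $n$ loose packets, and apart from this a station uses at most one loose packet per turn.
A big soloist therefore finds solo packets for its next $n$ turns.
So step~$0$ of a covered turn is not wasted, and by Lemma~\ref{lem:covered} the steps numbered~$0$ contribute at most $n(n+1)$ to~$W$.

Any other step is wasted only if the conductor's first batch is empty.
Empty batches arise only initially and at the ends of quiet tours, so those used in rounds $s,\ldots,t-1$ are early.
Hence $W\le n(n+1)+en$, and the number of packets queued in round~$t$ is at most
\[
2n^2+n(n+1)+(f+e)n+\beta+1\le 6n^2+n+1+\beta\le 7n^2+\beta\ ,
\]
as claimed.
\end{proof}

\section{Conclusion}

The estimates of $P$ and $W$ never use the constraint on the adversary.
If $A$ packets are injected in rounds $s,\ldots,t$, then any algorithm has at least $A-(t-s)$ packets queued in round~$t$, while the two algorithms above have $P+W+A-(t-s)$.
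So for arbitrary injections, \algoname{Orchestra} and \algoname{Concerto} exceed the queue size of any other algorithm by at most $2n^3$ and $7n^2$, respectively.
This is a guarantee of the kind obtained for broadcasting in~\cite{BJKK}.

Algorithm \algoname{Concerto} uses $\Theta(\log n)$ control bits per message.
We do not know whether direct routing at rate~$1$ with energy cap~$3$ can have quadratic queues with only a constant number of control bits per message.

\end{document}
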